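# Sample Amplification for Patterns and Exchangeable Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract**—How many further observations can be manufactured from a sample of size $n$ when the source is unknown? For sequences over unbounded alphabets the answer is none. We show that for patterns, or equivalently for exchangeable random partitions, the answer is of order $n^{5/6}$. A randomized map that does not depend on the source can turn the pattern of $n$ i.i.d. symbols into that of $n+m$ symbols, with vanishing worst-case error in total variation, if and only if $m=o(n^{5/6})$. More precisely, for large $n$ and $m\ge\sqrt{n\log n}$, the least worst-case error over alphabets of size at most $k$, where $2\le k\le\infty$, is of order $\min\{1,\,m\sqrt{\min\{k,n^{1/3}\}}/n\}$. Over unbounded alphabets, maps that only append symbols fail already at $m=n^{2/3}$. For general graph limits, not even one vertex can be added.

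## I. INTRODUCTION

In language, genetics and species sampling, the alphabet is often larger than the sample. Many questions about such a source, including its entropy and its support size, ignore the names of the symbols. The relevant statistic is then the *pattern* of the sample, obtained by numbering the symbols in order of first appearance [2].

Santhanam and Madiman [1] pointed out that patterns of i.i.d. sources are Kingman's paintbox partitions, and that they can also be regarded as samples from graph limits. They then examined how well exchangeable estimators imitate an unknown pattern source.

We study the limits of such imitation. Given a pattern of length $n$, can one produce a pattern of length $n+m$ that looks genuine even to someone who knows the source? Write $\Psi_n$ for the pattern of $n$ samples. An *amplifier* $T$ is a randomized map from patterns of length $n$ to patterns of length $n+m$. Define

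$$\delta_k(n,m)=\inf_T\ \sup_p\ d_{\rm TV}\big(T(\Psi_n),\Psi_{n+m}\big),$$

where $p$ ranges over distributions on at most $k$ symbols, or over all discrete distributions if $k=\infty$. Throughout, $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, and logarithms are natural.

**Theorem 1:** Let $n$ exceed an absolute constant, let $2\le k\le\infty$, and put $K=\min\{k,n^{1/3}\}$. For all $m\ge1$,

$$\min\Big\{1,\frac{m\sqrt K}{n}\Big\}\ \lesssim\ \delta_k(n,m)\ \lesssim\ \frac{(m+\sqrt{n\log n})\sqrt K}{n}.\tag{1}$$

For $m\le n$, also

$$1-\delta_k(n,m)\ \lesssim\ \frac{n^2}{m^2K}.\tag{2}$$

In particular, $\delta_\infty(n,m)\to0$ if and only if $m=o(n^{5/6})$, and $\delta_\infty(n,m)\to1$ if $m/n^{5/6}\to\infty$.

For labelled samples the threshold is $n/\sqrt k$ [5], [6], which is below one when $k>n^2$. For patterns, the dependence on the alphabet stops at $k=n^{1/3}$.

Any rule designed for $n+m$ samples can be run on the output of the amplifier. This gives a statement about all pattern-based inference at once.

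**Corollary 1:** Fix any class of discrete sources and any loss with values in $[0,1]$. Let $R_n$ be the minimax risk, or the Bayes risk under any prior, of randomized rules based on $\Psi_n$. For large $n$,

$$R_n-R_{n+m}\lesssim (m+\sqrt{n\log n})\,n^{-5/6}.$$

Thus no pattern-based testing or estimation problem can have its optimal error probability fall by a constant within $o(n^{5/6})$ samples.

Section II places the problem among earlier work. In Section III we construct the amplifier. In Section IV we prove the lower bounds and show that appending predicted symbols cannot reach the threshold. In Section V we turn to graph limits.

## II. PRELIMINARIES

### A. Good–Turing estimation

Let $\varphi_j$ be the number of symbols seen $j$ times. The vector $(\varphi_j)_{j\ge1}$ is the *profile*. Given the profile, the pattern is uniformly distributed, whatever the source. We may therefore pass freely between the two.

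The Good–Turing rule [4] estimates the total probability of the symbols seen $j$ times by $(j+1)\varphi_{j+1}/n$. Related estimators predict the number of unseen species up to a horizon of order $n\log n$ [12]. There the goal is to approximate one number, whereas an amplifier must reproduce the law of the whole profile, fluctuations included.

### B. Universal compression

Patterns have sublinear redundancy [2], of order $n^{1/3}$ up to logarithmic factors [8], [9]. The Ewens and Pitman–Yor estimators do not achieve this [1], [10].

A redundancy of $n^{1/3}$ is about $n^{-2/3}$ per symbol, which suggests a prediction horizon of $n^{2/3}$. Theorem 2 confirms that prediction goes no further. The sources in our lower bounds have well separated, slightly perturbed probabilities, a device familiar from [8], [11].

### C. Exchangeability and comparison of experiments

Every exchangeable partition of $\mathbb N$ is a mixture of paintboxes [3]. On any fixed number of points, a paintbox is a limit of pattern laws of finitely supported sources. The error of a fixed amplifier is convex and continuous in the source law. Hence $\delta_\infty$ is unchanged if the supremum is restricted to finitely supported sources, or extended to all exchangeable partitions of $\mathbb N$. Deleting final symbols shows that $\delta_k(n,m)$ is nondecreasing in $m$.

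The quantity $\delta_k$ is a Le Cam deficiency. Its use to measure the value of additional observations goes back to [7]. By Le Cam's randomization criterion, it is the largest possible drop in Bayes risk for a loss in $[0,1]$. So the exponent in Corollary 1 is optimal.

A profile records independent, non-identically distributed counts without their labels. Han and Niles-Weed [13] showed that first-order terms cancel when such permutation mixtures are compared with i.i.d. laws. Our identity (7) uses a related cancellation.

### D. Sample amplification

Amplification of labelled samples was introduced by Axelrod, Garg, Sharan and Valiant [5] and developed in [6]. We know of no earlier treatment of patterns.

Their copy-and-shuffle method handles small alphabets. Split the sample into parts of lengths $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. Copy a random symbol of the first part into a uniformly random position of the second.

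Condition on the first part, with empirical distribution $\hat p$. The likelihood ratio of the output is the average of $\hat p/p$ over $n_2+1$ independent samples. Its variance has expectation at most $(k-1)/(n_1(n_2+1))$, so the error is $O(\sqrt k/n)$. The procedure commutes with relabelling, and so acts on patterns. Repeating it gives

$$\delta_k(n,m)\lesssim m\sqrt k/n.$$

It remains to prove the upper bound in (1) for $k=\infty$.

## III. AMPLIFYING EXCHANGEABLE RANDOM PARTITIONS

### A. Reduction to a jump process

Let $p$ have finite support, and draw a Poisson number of samples with mean $s$. The counts $N_i$ are independent Poisson variables with means $\lambda_i=sp_i>0$. We regard a bounded function $f$ of the profile as a symmetric function of the counts, and write $D_if$ for its change when $N_i$ increases by one. Then

$$s\frac{d}{ds}\mathbb E_sf=\mathbb E_s\,\mathcal Gf,\qquad \mathcal Gf=\sum_i\lambda_iD_if.$$

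The rates in $\mathcal G$ are unknown. The following lemma replaces them with observable ones.

**Lemma 1:** For large $n$ there is a jump process on profiles, with bounded rates and depending only on $n$, whose generator $\mathcal L$ satisfies

$$|\mathbb E_s(\mathcal Lf-\mathcal Gf)|\lesssim n^{1/6}$$

for every finitely supported $p$, every $s\le3n$, and every function $f$ of the profile with $|f|\le1$.

*Proof of the upper bound in (1), assuming Lemma 1:* We may suppose $m\le n^{5/6}$. Put

$$b=4\sqrt{n\log n},\quad s_0=n-b,\quad s_1=n+m+b,\quad \varepsilon=\log(s_1/s_0).$$

The amplifier has three steps.

1. Keep an initial segment of the input whose length is Poisson with mean $s_0$.
2. Run the jump process from its profile for time $\varepsilon$.
3. Draw a uniform pattern with the resulting profile, and keep its first $n+m$ symbols.

If a pattern is too short in step 1 or 3, the output is arbitrary.

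For $|f|\le1$ let $f_t=e^{(\varepsilon-t)\mathcal L}f$, so that $|f_t|\le1$. The derivative of $\mathbb E_{s_0e^t}f_t$ in $t$ is $\mathbb E_{s_0e^t}(\mathcal G-\mathcal L)f_t$. Integrating gives

$$|\mathbb E_{s_1}f-\mathbb E_{s_0}e^{\varepsilon\mathcal L}f|\lesssim\varepsilon n^{1/6}\lesssim(m+b)n^{-5/6}.$$

Finally, the events $\mathrm{Poi}(s_0)>n$ and $\mathrm{Poi}(s_1)<n+m$ each have probability at most $1/n$. ∎

### B. The jump process

We divide the possible counts into overlapping cells. Put

$$h(x)=\min\{1,(x/n^{2/3})^{1/20}\},\qquad x_0=\lceil n^{1/12}\rceil,\qquad x_{r+1}=x_r+\lceil h(x_r)\sqrt{x_r}\,\rceil.$$

All gaps are at least $n^{1/80}$. Ratios of consecutive points, and of consecutive gaps, tend to one uniformly as $n\to\infty$.

For $r\ge1$, let $\chi_r$ be the piecewise linear tent function that equals one at $x_r$ and vanishes outside $(x_{r-1},x_{r+1})$. Its cell is $I_r=\{x_{r-1}+1,\dots,x_{r+1}\}$. Put $\chi_0=1-\sum_{r\ge1}\chi_r$, which vanishes from $x_1$ on. Then $\mathcal G=\sum_{r\ge0}\mathcal G_r$, where

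$$\mathcal G_rf=\sum_i\chi_r(N_i)\lambda_iD_if.$$

We imitate each $\mathcal G_r$ by a generator $\mathcal L_r$.

*Small counts.* The generator $\mathcal L_0$ raises one count from $j$ to $j+1$ at the Good–Turing rate $\chi_0(j)(j+1)\varphi_{j+1}$. For $j=0$ this creates a new symbol. If $j\ge1$ and $\varphi_j=0$, nothing happens.

*Counts in a cell.* Fix $r\ge1$ and write $I=I_r$, $\chi=\chi_r$, $x=x_r$, $h=h(x)$ and $w=|I|\asymp h\sqrt x$. Densities, means and $L^2$ norms on $I$ refer to the uniform probability measure. With $\Delta$ denoting the forward difference, let

$$\|\rho\|_*=\max_{0\le u\le2}w^u\|\Delta^u\rho\|_\infty .$$

Put $J\rho(j)=\chi(j)(j+1)\Delta\rho(j)$ when $j,j+1\in I$, and $J\rho(j)=0$ otherwise. Define

$$\mathcal A\rho(j)=J\rho(j-1)-J\rho(j).$$

The function $\mathcal A\rho$ has mean zero. Since $\chi$ is $O(1/w)$-Lipschitz and vanishes at $x_{r\pm1}$,

$$\|\mathcal A\rho\|_\infty\lesssim xw^{-2}\|\rho\|_*\asymp h^{-2}\|\rho\|_*.\tag{3}$$

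On polynomials of degree at most 12, the $L^1$, $L^2$, $L^\infty$ and $\|\cdot\|_*$ norms are equivalent, uniformly for large $w$. Indeed, after rescaling $I$, each converges to a norm on the same finite-dimensional space.

Let $\mathcal Q$ be the convex set of these polynomials that have mean one and are at least $1/2$ on $I$. Its members have bounded $\|\cdot\|_*$ norm. By (3), we can choose $\kappa\asymp h^{-2}$ so that

$$\mathcal B\rho=\kappa\rho+\mathcal A\rho$$

is nonnegative for every $\rho\in\mathcal Q$.

For a count $N_i\in I$, take the empirical density of the *other* counts in $I$, or the constant one if there are none. Let $\hat\rho_i$ be its nearest point in $\mathcal Q$ in the $L^2$ norm. The generator $\mathcal L_r$ moves $N_i$ in two ways:

- it raises $N_i$ by one at rate $\chi(N_i)(N_i+1)$;
- it replaces $N_i$ by $j\in I$ at rate $\mathcal B\hat\rho_i(j)/w$.

The second kind of move has total rate $\kappa$. Both keep the count in $I$, and neither uses labels.

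### C. Small counts

**Lemma 2:** Under the assumptions of Lemma 1, $|\mathbb E_s(\mathcal L_0-\mathcal G_0)f|\lesssim n^{1/6}$.

*Proof:* Fix $j<x_1$. Condition on $U=\{i:N_i\in\{j,j+1\}\}$ and on the counts outside $U$. Then $B=\varphi_{j+1}$ is a sum of independent Bernoulli variables with means $q_i=\lambda_i/(\lambda_i+j+1)$, $i\in U$. Let $\sigma^2$ be its variance, and let $B_i$ be the sum with term $i$ removed.

Write $f=F(B)$. Define $F(|U|+1)$ according to the conventions for $\mathcal L_0$, so that raising a count from $j$ always changes $f$ by $\Delta F(B)$. We still have $|F|\le1$.

Apart from the factor $\chi_0(j)$, level $j$ contributes to $\mathbb E\,\mathcal G_0f$ the amount

$$\sum_{i\in U}\lambda_i(1-q_i)\,\mathbb E\Delta F(B_i)=(j+1)\sum_{i\in U}q_i\,\mathbb E\Delta F(B_i).$$

Its contribution to $\mathbb E\,\mathcal L_0f$ is $(j+1)\sum_{i\in U} q_i\,\mathbb E\Delta F(B_i+1)$. The difference is

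$$(j+1)\sum_{i\in U}q_i\,\mathbb E\Delta^2F(B_i).\tag{4}$$

We claim that $|\mathbb E\Delta^2F(B_i)|\lesssim1/(1+\sigma^2)$. This is clear for bounded $\sigma$. Otherwise split $B_i$ into two independent Bernoulli sums, each of variance $\gtrsim\sigma^2$. Each has a unimodal mass function, whose maximum is $O(1/\sigma)$ by Fourier inversion. Its first difference therefore has $\ell^1$ norm $O(1/\sigma)$. Convolving the two differences proves the claim.

If $\lambda_i\le2x_1$, then $(j+1)q_i\le3x_1q_i(1-q_i)$. These indices contribute $O(x_1)$ to (4). There are at most $3n$ other indices, and each belongs to $U$ with probability at most $e^{-x_1/4}$. Their expected contribution is $o(1)$. Summing over $j<x_1$ gives $O(x_1^2)=O(n^{1/6})$. ∎

### D. One cell

Fix a cell as in Section III-B, and condition on $U=\{i:N_i\in I\}$. Put

$$a_i=h+w\,|\log(\lambda_i/x)|.$$

Typically $a_i$ is of order $h$. The point of the next lemma is that, apart from one term per cell, each count costs only a high power of $a_i$. The letter $C$ denotes absolute constants.

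**Lemma 3:** Let $\mathbb E_U$ denote conditional expectation over the counts in $U$, with the other counts held fixed. There is a function $S$ of $(N_i)_{i\in U}$ such that $\mathbb E_US=0$,

$$\mathbb E_U(\mathcal L_r-\mathcal G_r)f=\mathbb E_U[fS]$$

for every bounded function $f$ of the profile, and

$$\mathbb E_US^2\lesssim h^{-4}\Big(\mathbf 1\{U\ne\emptyset\}+\sum_{i\in U}a_i^{26}e^{Ca_i}\Big).\tag{5}$$

*Proof:* Take $S=0$ if $U$ is empty. Otherwise let $\nu=|U|$, and write a bar for an average over $U$. The counts in $U$ are independent, with densities $\rho_i(j)\propto\lambda_i^j/j!$ on $I$.

*Step 1: smoothness.* We show that, with $M_i=Ce^{Ca_i}$, there are $\pi_i\in\mathcal Q$ such that

$$\rho_i\ge1/M_i,\qquad\|\rho_i\|_*\le M_i,\qquad\|\rho_i-\pi_i\|_*\le a_i^{13}M_i.\tag{6}$$

Use the gamma function to write $\rho_i(x+wy)=e^{L(y)}$ for real $|y|\le1$. The standard estimates for the derivatives of $\log\Gamma$ give

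$$L'=w\log(\lambda_i/x)+O(w^2/x),\qquad L^{(u)}=O(w^u/x^{u-1})\quad(2\le u\le13).$$

Hence $|L^{(u)}|\lesssim a_i^u$ for $1\le u\le13$. Since $\rho_i$ has mean one, $L$ vanishes somewhere, and so $|L|\lesssim a_i$. It follows that $|(e^L)^{(u)}|\lesssim a_i^ue^{Ca_i}$. Scaled differences are bounded by the corresponding derivatives, which gives the first two assertions.

If $a_i$ is below a small absolute constant, take for $\pi_i$ the Taylor polynomial of $e^L$ of degree 12, shifted to have mean one. Otherwise take $\pi_i=1$. This proves (6).

*Step 2: the error as an expectation against $f$.* We have $\lambda_i\rho_i(j)=(j+1)\rho_i(j+1)$ whenever $j,j+1\in I$. Summation by parts gives

$$\mathbb E_U\big[\chi(N_i)(\lambda_i-N_i-1)D_if\big]=\mathbb E_U\Big[f\,\frac{\mathcal A\rho_i}{\rho_i}(N_i)\Big].$$

Since $\hat\rho_i$ does not depend on $N_i$, the replacements of $N_i$ contribute

$$\mathbb E_U\Big[f\Big(\frac{\mathcal B\hat\rho_i}{\rho_i}(N_i)-\kappa\Big)\Big]$$

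to $\mathbb E_U\mathcal L_rf$. Therefore $\mathbb E_U(\mathcal L_r-\mathcal G_r)f=\mathbb E_U[f(S_1+S_2)]$, where

$$S_1=\sum_{i\in U}\frac{\mathcal B(\hat\rho_i-\bar\rho)}{\rho_i}(N_i),\qquad S_2=\sum_{i\in U}\frac{\mathcal B(\bar\rho-\rho_i)}{\rho_i}(N_i).$$

*Step 3: using the symmetry of $f$.* The variance of $S_2$ can grow linearly in $\nu$. We replace $S_2$ by a smaller variable that no symmetric function can tell from it. Put $\mu_{il}=\mathcal B(\rho_l-\rho_i)$. Then

$$S_2=\frac1\nu\sum_{i<l}\Big(\frac{\mu_{il}}{\rho_i}(N_i)-\frac{\mu_{il}}{\rho_l}(N_l)\Big).$$

In the coordinates $(N_i,N_l)=(j,j')$, the term for this pair integrates $f$ against

$$\mu_{il}(j)\rho_l(j')-\rho_i(j)\mu_{il}(j').$$

By symmetry of $f$, we may interchange $j$ and $j'$ in the second product. Thus $\mathbb E_U[fS_2]=\mathbb E_U[fS_2']$, where

$$S_2'=\frac1\nu\sum_{i<l}\frac{\mu_{il}}{\rho_i}(N_i)\cdot\frac{\rho_l-\rho_i}{\rho_l}(N_l).\tag{7}$$

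Both factors in each summand have mean zero, so different summands are orthogonal. By (3) and (6),

$$\mathbb E_U(S_2')^2\lesssim\frac{\kappa^2}{\nu^2}\sum_{i<l}M_iM_l(M_i+M_l)^4\lesssim\kappa^2\,\overline{M^6}.\tag{8}$$

*Step 4: the estimation error.* Let $\Pi$ be the orthogonal projection onto polynomials of degree at most 12. By equivalence of norms, $\Pi$ maps the density of any point mass to a vector of bounded norm.

Let $\hat e$ be the empirical density of all $\nu$ counts. Then $\mathbb E_U\|\Pi(\hat e-\bar\rho)\|_2^2\lesssim1/\nu$, and deleting one or two counts changes $\Pi\hat e$ by $O(1/\nu)$.

Projection onto $\mathcal Q$ factors through $\Pi$, is 1-Lipschitz, and fixes $\bar\pi\in\mathcal Q$. Put $\beta=\overline{a^{13}M}$, so that $\|\bar\rho-\bar\pi\|_*\le\beta$. Comparing $\hat\rho_i$ with $\bar\pi$, we obtain

$$\mathbb E_U\|\hat\rho_i-\bar\rho\|_*^2\lesssim1/\nu+\beta^2.$$

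Let $g_i$ be the $i$th summand of $S_1$. Then $\mathbb E_Ug_i^2\lesssim\kappa^2M_i(1/\nu+\beta^2)$.

For $l\ne i$, define $g_{il}$ like $g_i$, but with $N_l$ also omitted from the estimate. Both $g_i$ and $g_{il}$ integrate to zero over $N_i$, and $g_{il}$ does not depend on $N_l$. Hence

$$\mathbb E_Ug_ig_l=\mathbb E_U(g_i-g_{il})(g_l-g_{li})=O(\kappa^2M_iM_l/\nu^2).$$

Summing gives

$$\mathbb E_US_1^2\lesssim\kappa^2\big(\bar M(1+\nu\beta^2)+\bar M^2\big).\tag{9}$$

Take $S=S_1+S_2'$, which has mean zero. By Chebyshev's sum inequality, a product of averages of nonnegative increasing functions of $a_i$ is at most the average of their product. Also $e^{Ca}\lesssim1+a^{26}e^{Ca}$. With these two facts, (8) and (9) give (5). ∎

### E. Summing over cells

We need a Poisson estimate. For fixed $A$, sufficiently large $R$, and $N\sim\mathrm{Poi}(\lambda)$ with any $\lambda>0$,

$$\mathbb E\Big[e^{A\sqrt R\,|\log(\lambda/N)|}\,;\ R/2\le N\le4R\Big]\le C_A\,\lambda/R.\tag{10}$$

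If $R/100\le\lambda\le100R$, the exponent is at most a constant times $|N-\lambda|/\sqrt\lambda$, which has bounded exponential moments. Otherwise use $A\sqrt R\le j/2$ and $\Pr(N=j)\le e^{-\lambda}(e\lambda/j)^j$. For $\lambda<R/100$, the term $N=j$ is at most $(e^2\lambda/j)^{j/2}$, where $e^2\lambda/j<1/4$. These terms sum to $O(\lambda/R)$. For $\lambda>100R$, the term is at most $e^{-j}$. This proves (10).

*Proof of Lemma 1:* The cells with odd $r$ are disjoint. For each $i$, condition on which of them contains $N_i$, or on the value of $N_i$ if none does. The variables $S^{(r)}$ supplied by Lemma 3 are then independent and centered. The same holds for even $r$. By Cauchy–Schwarz,

$$\Big|\sum_{r\ge1}\mathbb E_s(\mathcal L_r-\mathcal G_r)f\Big|^2\lesssim\sum_{r\ge1}\mathbb E\,(S^{(r)})^2.\tag{11}$$

Group the cells by $R\le x_r<2R$, for $R=x_0,2x_0,4x_0,\dots$, and write $h=h(R)$. A group has $O(\sqrt R/h)$ cells, all contained in $[R/2,4R]$. The expected number of nonempty ones is also $O(n/R)$, because $\mathbb E\sum_iN_i\le3n$.

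If $N_i$ lies in a cell of the group, then $a_i\lesssim h(1+\sqrt R\,|\log(\lambda_i/N_i)|)$. By (5) and (10), the group contributes to (11) at most a constant times

$$h^{-4}\min\Big\{\frac{\sqrt R}{h},\frac nR\Big\}+h^{22}\,\frac nR.$$

Put $z=R/n^{2/3}$. This expression is at most $n^{1/3}(z^{1/4}+z^{1/10})$ when $z\le1$, and at most $2n^{1/3}/z$ when $z>1$. The sum over all groups is therefore $O(n^{1/3})$. Together with Lemma 2, this proves the required estimate for $\sum_{r\ge0}\mathcal L_r$.

To obtain bounded rates, stop the process whenever $t=\sum_iN_i$ exceeds $6n$. The total rate before this change is $O(nt)$, and $t$ is Poisson with mean at most $3n$. The change in $\mathbb E_s\mathcal Lf$ is therefore $o(1)$. ∎

## IV. LIMITS TO AMPLIFICATION AND PREDICTION

We exhibit sources about which each new sample reveals information of order $d/n$, while the total information fluctuates by only $O(\sqrt d)$. Here $d\asymp K$. An amplifier cannot create information, so it is exposed when $md/n$ reaches $\sqrt d$.

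### A. A family of sources

Let $\gamma>0$ be a small absolute constant, and put

$$d=\min\{\lfloor k/2\rfloor,\lfloor(\gamma n)^{1/3}\rfloor\},\qquad\eta=\frac1{8\sqrt{dn}}.$$

Start with the probabilities $(2d+a)/(6d^2+d)$ on the letters $a=1,\dots,2d$. For $\theta\in\{\pm1\}^d$, obtain $p_\theta$ by adding $\theta_i\eta$ to letter $2i-1$ and subtracting it from letter $2i$. For small $\gamma$, the entries of $p_\theta$ lie in $[1/(4d),1/d]$ and differ pairwise by at least $1/(8d^2)$.

Choose $\theta$ uniformly, and define the information density

$$\imath_t(\theta,\psi)=\log\frac{p_\theta(\psi)}{2^{-d}\sum_{\theta'}p_{\theta'}(\psi)}$$

for patterns $\psi$ of length $t$. Set it to zero if $\psi$ has more than $2d$ distinct symbols. For every $\psi$, the average of $e^{\imath_t(\theta,\psi)}$ over $\theta$ is one. We abbreviate $\imath_t(\theta,\Psi_t)$ to $\imath_t$, and put $\xi_t=\imath_{t+1}-\imath_t$.

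For the analysis, permute the letters of $p_\theta$ uniformly at random. Call the result $P$, and draw $X_1,X_2,\dots$ from it. Given $\theta$, the sequence $X^t$ is its pattern with letters assigned at random. Consequently

$$\xi_t=\log\frac{u_t(X_{t+1})}{v_t(X_{t+1})},\qquad u_t=\mathbb E[P\mid\theta,X^t],\quad v_t=\mathbb E[P\mid X^t].$$

The entries of $u_t$ and $v_t$ lie in $[1/(4d),1/d]$. Thus $|\xi_t|\le\log4$. With $Y_t=d\sum_a(u_t(a)-v_t(a))^2$, we have

$$\mathbb E[\xi_t\mid\theta,X^t]\asymp Y_t\asymp\mathbb E[\xi_t^2\mid\theta,X^t],\qquad\mathbb E[e^{-\xi_t}\mid\theta,X^t]=1.\tag{12}$$

**Lemma 4:** For $n-1\le t\le2n$, we have $\mathbb EY_t\gtrsim d/n$ and $\mathbb EY_t^2\lesssim(d/n)^2$. For $n\le t\le2n$, we have $\mathbb E\,\mathrm{Var}(\imath_t\mid\theta)\lesssim d$.

*Proof:* Norms in this proof are Euclidean. Let $\hat P$ be the empirical distribution of $X^t$. Binomial moments give $\mathbb E|\hat P(a)-P(a)|^4\lesssim(dn)^{-2}$, and so $\mathbb E\|\hat P-P\|^4\lesssim n^{-2}$. By Jensen's inequality, the same bound holds for $\hat P-u_t$ and $\hat P-v_t$. This bounds $\mathbb EY_t^2$.

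For the lower bound, use

$$\mathbb E\|u_t-v_t\|^2=\mathbb E\|P-v_t\|^2-\mathbb E\|P-u_t\|^2.$$

Reveal the permutation and all signs except $\theta_i$. The two remaining laws of $X^t$ have relative entropy at most $32td\eta^2\le1$. By Pinsker's inequality, the mean square error in estimating $\theta_i$ is bounded below. Hence $\mathbb E\|P-v_t\|^2\gtrsim d\eta^2\asymp1/n$, with a constant independent of $\gamma$.

When $\theta$ is known, estimate $P(a)$ by the entry of $p_\theta$ nearest to $\hat P(a)$. The error is at most $2|\hat P(a)-P(a)|$, and it vanishes unless $|\hat P(a)-P(a)|\ge1/(16d^2)$. The conditional mean does at least as well, so

$$\mathbb E\|P-u_t\|^2\lesssim d\cdot d^4(dn)^{-2}\le\gamma/n.$$

Choosing $\gamma$ small gives $\mathbb EY_t\gtrsim d/n$.

Finally, given $\theta$, the variable $\imath_t$ is a symmetric function of $t$ independent samples from $p_\theta$. The Efron–Stein inequality [14] gives $\mathrm{Var}(\imath_t\mid\theta)\le t\,\mathbb E[\xi_{t-1}^2\mid\theta]$. Now apply (12). ∎

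### B. Lower bounds for amplifiers

Fix an amplifier with worst-case error $\delta$ and output $\tilde\Psi$. Write $\tilde\imath=\imath_{n+m}(\theta,\tilde\Psi)$. Weighting by $e^{-\imath_n}$ makes $\theta$ independent of the input and output, without changing their joint marginal law. Thus, for any function $g$,

$$\mathbb E\big[e^{-\imath_n}g(\theta,\tilde\Psi)\big]=\mathbb E\Big[2^{-d}\sum_{\theta'}g(\theta',\tilde\Psi)\Big].\tag{13}$$

In particular, $\mathbb Ee^{\tilde\imath-\imath_n}=1$.

*Proof of (2):* We may assume $\delta<1$. Put $\omega=\delta/(1-\delta)$. Given $\theta$, couple $\tilde\Psi$ with a genuine pattern of length $n+m$ so that they agree on an event $A$ of probability at least $1-\delta$.

By Cauchy–Schwarz, conditioning on $A$ changes the mean of any variable by at most $\sqrt\omega$ standard deviations. By Jensen's inequality,

$$\mathbb E[\tilde\imath-\imath_n\mid\theta,A]\le\log\frac{\mathbb E[e^{\tilde\imath-\imath_n}\mid\theta]}{1-\delta}.$$

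Average over $\theta$, using Jensen's inequality again, Lemma 4 and (13). We obtain

$$\frac{md}{n}\lesssim\mathbb E\imath_{n+m}-\mathbb E\imath_n\le\log(1+\omega)+C\sqrt{d\omega}\lesssim\sqrt{d\omega}.$$

Hence $1-\delta\le1/\omega\lesssim n^2/(m^2d)$. ∎

*Proof of the lower bound in (1):* By monotonicity, assume $m\le n/\sqrt d$. Put

$$F(x)=\frac1{1+e^{-x/(2\sqrt d)}},\qquad D(\theta)=\mathbb E[\imath_n\mid\theta],\qquad V_t=\mathbb EF(\imath_t-D(\theta)).$$

Here $0<F'\le1/8$ and $|F''|\le F'/2$. For all real $x$ and $\xi$,

$$F(x+\xi)-F(x)-F'(x)(1-e^{-\xi})\ge0,\tag{14}$$

and the left side is $\gtrsim F'(x)\xi^2$ when $|\xi|\le\log4$. To see this, multiply it by $e^\xi$. The product vanishes at $\xi=0$ and has derivative $e^\xi[(F+F')(x+\xi)-(F+F')(x)]$. Both claims follow from $(F+F')'\ge F'/2$ and $|(\log F')'|\le1/2$.

We first show that $V_{n+m}-V_n\le2\delta$. For a pattern $\psi$ of length $n+m$, write $z(\theta,\psi)=\imath_{n+m}(\theta,\psi)-D(\theta)$, and define

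$$Q(\theta,\psi)=(F+F')(z(\theta,\psi))-2^{-d}\sum_{\theta'}e^{\imath_{n+m}(\theta',\psi)}F'(z(\theta',\psi)).$$

This function takes values in $[-1/8,9/8]$. For a genuine pattern, its last term is the conditional mean of $F'(z)$ given the pattern. Hence $\mathbb EQ(\theta,\Psi_{n+m})=V_{n+m}$.

Apply (14) with $x=\tilde\imath-D(\theta)$ and $\xi=\imath_n-\tilde\imath$, and take expectations using (13). This gives $\mathbb EQ(\theta,\tilde\Psi)\le V_n$. The two expectations of $Q$ differ by at most $2\delta$, which proves the claim.

On the other hand, (12) and the quadratic form of (14) give

$$V_{t+1}-V_t\gtrsim\mathbb E\big[F'(\imath_t-D(\theta))\,Y_t\big].$$

For $n\le t<n+m$, Lemma 4 and (12) show that $\mathbb E|\imath_t-D(\theta)|\lesssim\sqrt d+md/n\lesssim\sqrt d$. Take a sufficiently large absolute constant $C'$. By Markov's inequality, Cauchy–Schwarz and Lemma 4, the event $|\imath_t-D(\theta)|>C'\sqrt d$ carries at most half of $\mathbb EY_t$. Outside that event, $F'\gtrsim1/\sqrt d$.

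Therefore $V_{t+1}-V_t\gtrsim\sqrt d/n$. Summing over $t$ gives $\delta\gtrsim m\sqrt d/n$. This completes the proof of Theorem 1. ∎

### C. Appending symbols

A sequential estimator, such as a Good–Turing or Ewens rule, can lengthen a pattern by sampling further symbols. The next result shows that this alone cannot reach $n^{5/6}$.

**Theorem 2:** There is an absolute $c>0$ such that, for large $n$ and $m\ge n^{2/3}$, every amplifier whose output always begins with its input has error at least $c$ on some discrete source.

*Proof:* By truncation, assume $m=\lceil n^{2/3}\rceil$. Use the family above with $k=\infty$, so that $md/n\asymp1$. The variable $Z=\imath_{n+m}-\imath_n$ is a function of $\theta$ and the longer pattern.

For the amplifier's output, (13) gives $\mathbb Ee^Z=1$. For a genuine pattern, (12) and Lemma 4 give $\mathbb EZ\ge c_1>0$. They also give $\mathbb EZ^2\le C$, on splitting $\sum_t\xi_t$ into a martingale and its compensator.

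Consider the bounded statistic $\min\{e^Z,M\}$, where $M>1$. Its mean is at most one for the amplifier. For a genuine pattern its mean is at least

$$1+\mathbb EZ-\mathbb E[Z;\,Z>\log M]\ge1+c_1-C/\log M.$$

For a large constant $M$, the error is therefore at least $c_1/(2M)$. ∎

## V. AMPLIFICATION AND GRAPH LIMITS

Join two positions of a sample when they carry the same symbol. As observed in [1], this identifies patterns with samples from the graphons $W(x,y)=\mathbf 1\{x=y\}$. Theorem 1 says that $o(n^{5/6})$ vertices can be added to such a sample, uniformly over the underlying distribution. Exchangeability alone does not allow this. Write $G(n,W)$ for the random graph on $n$ vertices sampled from a graphon $W$.

**Theorem 3:** For every randomized map $T$ from graphs on $[n]$ to graphs on $[n+1]$, there is a graphon $W$ with

$$d_{\rm TV}\big(T(G(n,W)),\,G(n+1,W)\big)\ge1-O(1/n).$$

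*Proof:* Let $H$ be a uniformly random graph on $M=n^3$ vertices, and let $W$ be its step graphon. At a cost of $O(1/n)$, we may sample vertices without replacement. A genuine sample then always embeds in $H$ as an induced subgraph.

First, the input has only one such embedding, except with exponentially small probability. This is the classical asymmetry count [15]. Identify the sampled vertices with $[n]$. At most $(nM)^s$ injections of $[n]$ into the vertex set of $H$ move exactly $s$ vertices, and each moves at least $s(n-2)/2$ pairs. The resulting constraints on edge indicators form paths and cycles of length at least two, so at least half of them are independent. The expected number of other embeddings is thus at most $\sum_{s\ge1}(nM2^{-(n-2)/4})^s$.

Write $(M)_n=M(M-1)\cdots(M-n+1)$. Given $H$, an input with exactly one embedding has probability $1/(M)_n$. Any fixed graph on $[n+1]$ embeds in the random graph $H$ with probability at most $(M)_{n+1}2^{-\binom{n+1}2}$. Summing over inputs, the probability that the input embeds uniquely and the output also embeds is at most

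$$\frac{2^{\binom n2}}{(M)_n}\,(M)_{n+1}\,2^{-\binom{n+1}2}\le M2^{-n}.$$

Hence, for some $H$, the output fails to embed with probability $1-O(1/n)$, while a genuine sample embeds with probability $1-O(1/n)$. ∎

## REFERENCES

[1] N. P. Santhanam and M. Madiman, "Patterns and exchangeability," in *Proc. IEEE ISIT*, 2010.

[2] A. Orlitsky, N. P. Santhanam, and J. Zhang, "Universal compression of memoryless sources over unknown alphabets," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[3] J. F. C. Kingman, "The representation of partition structures," *J. London Math. Soc.*, vol. 18, 1978.

[4] I. J. Good, "The population frequencies of species and the estimation of population parameters," *Biometrika*, vol. 40, 1953.

[5] B. Axelrod, S. Garg, V. Sharan, and G. Valiant, "Sample amplification: Increasing dataset size even when learning is impossible," in *Proc. ICML*, 2020.

[6] B. Axelrod, S. Garg, Y. Han, V. Sharan, and G. Valiant, "On the statistical complexity of sample amplification," *Ann. Statist.*, vol. 52, 2024.

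[7] L. Le Cam, "On the information contained in additional observations," *Ann. Statist.*, vol. 2, 1974.

[8] J. Acharya, H. Das, and A. Orlitsky, "Tight bounds on profile redundancy and distinguishability," in *Proc. NIPS*, 2012.

[9] J. Acharya, H. Das, A. Jafarpour, A. Orlitsky, and A. T. Suresh, "Tight bounds for universal compression of large alphabets," in *Proc. IEEE ISIT*, 2013.

[10] N. P. Santhanam, A. D. Sarwate, and J. O. Woo, "Redundancy of exchangeable estimators," *Entropy*, vol. 16, 2014.

[11] A. Orlitsky and A. T. Suresh, "Competitive distribution estimation: Why is Good–Turing good," in *Proc. NIPS*, 2015.

[12] A. Orlitsky, A. T. Suresh, and Y. Wu, "Optimal prediction of the number of unseen species," *Proc. Natl. Acad. Sci. USA*, vol. 113, 2016.

[13] Y. Han and J. Niles-Weed, "Approximate independence of permutation mixtures," arXiv preprint, 2024.

[14] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013, ch. 3.

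[15] P. Erdős and A. Rényi, "Asymmetric graphs," *Acta Math. Acad. Sci. Hungar.*, vol. 14, 1963.
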